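\documentclass{amsart}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\bt}{\mathbf t}
\newcommand{\bn}{\mathbf n}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[Trembling versus resting]{Trembling versus Resting in the Optimal Control of an Octopus Tentacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a tentacle that must keep its tip near a target for a long time should stay still. We use the planar model of Cacace, Lai and Loreti, with smooth non uniform coefficients, bounded controls and positive internal friction. We consider the boundary points of the static reachable set that are attained by a full contraction through an angle less than $\pi$, followed by a straight segment. For the friction law of the original model, every point close to such a boundary point, reachable or not, can be held by a periodic motion with motionless tip, at a lower effort than any equilibrium with the same tip. For these targets and a small penalty parameter $\tau$, rest is therefore not optimal, however much the friction is scaled up. We then turn to Kelvin--Voigt friction of intensity $\Gamma\ge1$, and to targets on the outer normals at the same boundary points. Trembling still reduces the mean square distance from the target, and the best reduction is of order $\Gamma^{-2}$. For small $\tau$, rest is optimal if $\tau\Gamma^2$ is large and is not optimal if $\tau\Gamma^2$ is small. Without environmental friction, optimality for large $\tau\Gamma^2$ holds for all targets in any given bounded set.
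\end{abstract}
\maketitle

\section{Introduction}
An octopus arm has no skeleton, and it keeps a curved shape by the work of its muscles. The cost of \emph{staying} at a target is then as relevant, for the animal and for the soft robots that imitate it, as the cost of getting there. In \cite{CLL}, Cacace, Lai and Loreti model a tentacle as an inextensible string with curvature controls. They identify its equilibria with the paths of a Dubins car, describe the set $R$ of the points reached by the tip at equilibrium, and solve numerically a stationary and a dynamic optimal control problem. In their simulation, the control energy of the dynamic solution approaches that of the stationary one. This suggests two questions, which do not seem to have been considered. Can a tentacle that never stops moving keep its tip outside $R$? And is rest the cheapest way of staying near a target?

We first recall the model. The unknowns are a curve $q(s,t)\in\RR^2$, clamped at $s=0$ and free at $s=1$, and its tension $\sigma$. Given a control $u(s,t)\in[-1,1]$, they solve
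\begin{equation}\label{pde}
\left\{\begin{array}{l}
\rho q_{tt}=(\sigma q_s-Hq_{ss}^\bot)_s-(Gq_{ss}+Hq_s^\bot)_{ss}-\beta q_t-(\gamma\mathcal D)_{ss},\\
|q_s|^2=1,
\end{array}\right.
\end{equation}
where $G=\varepsilon+\nu(|q_{ss}|^2-\omega^2)_+$ and $H=\mu(\omega u-q_s\times q_{ss})$. Here $\beta$ is the environmental friction and $\gamma$ is the internal one. We write $\gamma=\Gamma g(s)$, with an arbitrary positive profile $g$ and an intensity $\Gamma\ge1$, and we consider two friction laws:
\begin{enumerate}
\item[-] law (R), $\mathcal D=q_{sst}$, which derives from the Rayleigh functional chosen in \cite{CLL};
\item[-] law (KV), in which $\mathcal D$ is the normal component of $q_{sst}$. This is the Kelvin--Voigt law. Unlike (R), it dissipates no energy in a rigid rotation.
\end{enumerate}
For a target $q^*$ and a penalty parameter $\tau>0$, the cost in \cite{CLL} is
\begin{equation}\label{cost}
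\mathcal J_T=\int_0^T\Big(\frac12\int_0^1u^2ds+\frac1{2\tau}|q(1,t)-q^*|^2\Big)dt+\frac12\int_0^1\rho|q_t(s,T)|^2ds.
\end{equation}
We say that \emph{rest is optimal} if no periodic motion has a lower running cost, on average, than the best equilibrium.

Let $\hat z$ be the tip of an equilibrium made of a fully contracted arc, turning by less than $\pi$, and of a straight segment with direction $e$. Then $\hat z\in\partial R$, and $e$ is an outer normal to the convex hull of $R$. For a target $q^*=\hat z+de$ with $d>0$, and for small $\tau$, our results are collected in the following table. The constants depend on the coefficients and on the target, but not on $\Gamma$ or $\tau$.
\begin{center}\medskip
\begin{tabular}{l|c|c|c}
&Best gain in mean square distance&Rest is not optimal&Rest is optimal\\\hline
Law (R)&of order $1$&for every $\Gamma\ge1$&for no $\Gamma\ge1$\\
Law (KV)&of order $\Gamma^{-2}$&if $\tau\Gamma^2<c$&if $\tau\Gamma^2\ge C$
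\end{tabular}\medskip
\end{center}

\noindent{\em The original friction law.} Every point of a neighbourhood of $\hat z$ can be held with an exactly motionless tip, and with less effort than at any equilibrium (Proposition \ref{pR}). In particular, rest also fails to be optimal for an open set of reachable targets. The reason is that a short piece of the straight segment, by changing its shape cyclically, exerts a steady torque on the contracted arc.

\medskip\noindent{\em Kelvin--Voigt friction.} That torque is absent under law (KV), so one may suspect an artifact of the model. Yet the mean position of the tip can still leave the convex hull of $R$, for every $\Gamma$ (Proposition \ref{pKV}). Now the straight segment sends bending waves into the end of the arc, and their inertia curls it further.

\medskip\noindent{\em Optimality of rest.} Under law (KV), rest is optimal when $\tau\Gamma^2$ is large (Proposition \ref{prest}). The competing motions need not be small or close to an equilibrium. If $\beta=0$, this holds for all targets in a given bounded set. For general $\beta$ we need a quadratic growth condition on the stationary problem, which we verify for the targets in the table (Proposition \ref{pthreshold}).

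\medskip
The gains that we construct are small, and we do not identify the optimal periodic motions. We make no claim on the particular simulation in \cite{CLL}. Well-posedness of \eqref{pde} is neither used nor proved: our examples are exact smooth solutions, and our lower bounds apply to all solutions with the regularity stated in Section \ref{smotion}.

The convergence of long-horizon optima to a stationary one is known as the turnpike property, see \cite{PZ,TZZ}. Recent advances include a global result for the viscous Burgers equation \cite{TZeZ} and a polynomial estimate for linear-quadratic oscillating systems, among them a rotating Euler--Bernoulli beam \cite{ZT}. For a linear beam with a convex cost, averaging shows that rest is always optimal, so the effects found here are nonlinear. For active rods, optimal motions and postures are studied in \cite{CLL,Wang,PHM}, but we know of no result that decides the optimality of rest. For a constant curvature bound, the set $R$ was determined in \cite{CH}.

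Several ideas used below are classical. Comparing a steady state with small periodic perturbations is the $\pi$-test of \cite{BFG,BG}, and our notion of optimality follows \cite{AAR}. Mean forces produced by vibrations are the subject of \cite{Blekhman}, see \cite{CF} for rods. The rectification of cyclic shape changes by friction is the principle of swimming at low Reynolds number \cite{SW}. Friction laws that are not invariant under rotations are criticized in \cite{Antman}. The difficulty specific to our problem is that the control is saturated exactly where more bending is needed, so that the perturbation has to be driven from elsewhere.

Section \ref{smodel} reduces the model to a scalar equation. Sections \ref{sR} and \ref{sKV} construct the periodic motions for the two friction laws. Section \ref{sdyn} proves the optimality of rest and returns to the finite horizon problem.

\section{The tentacle model with friction}\label{smodel}
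We write $v^\bot=(v_2,-v_1)$, $v\times w=v\cdot w^\bot$, $\bt(\theta)=(\cos\theta,\sin\theta)$ and $\bn(\theta)=(-\sin\theta,\cos\theta)$. The norm of $L^2(0,1)$ is $\|\cdot\|$, integrals without limits are taken over $(0,1)$, and $\av{\cdot}$ is the time average over a period.

Throughout the paper all coefficients are smooth on $[0,1]$, and
\[
\rho,\varepsilon,\omega,g>0,\qquad \nu,\beta\ge0,\qquad \mu>0\ \text{on }[0,1),\qquad \mu(1)=\mu_s(1)=0.
\]
The coefficients used in the simulations of \cite{CLL} are of this kind. We set $b=\varepsilon+\mu$ and $\bar\omega=\mu\omega/b$, and note that $\min(\omega-\bar\omega)>0$. Unless otherwise stated, the positive constants $c,C$ and those implied by $O(\cdot)$ do not depend on $\Gamma\ge1$ or on $\tau$.

\subsection{Equations of motion}\label{smotion}
We rotate the plane so that $q(0,t)=0$ and $q_s=\bt(\theta)$ with $\theta(0,t)=0$. The curvature is $\kappa=\theta_s$, and the tip is $E(\theta)=\int\bt(\theta)\,ds$. Since $q_{sst}=\kappa_t\bn-\kappa\theta_t\bt$, under law (R) we have
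\[
Gq_{ss}+Hq_s^\bot+\gamma\mathcal D=m\,\bn-\gamma\kappa\theta_t\,\bt,\qquad m=b\kappa+N+\gamma\kappa_t-b\bar\omega u,
\]
where $N=\nu(\kappa^2-\omega^2)_+\kappa$. Under law (KV) the tangential term is missing. We integrate \eqref{pde} from $s$ to $1$, using the free end conditions $q_{ss}=q_{sss}=0$, $\sigma=0$. The tangential component of the result determines $\sigma$. The normal component, integrated once more, is
\begin{equation}\label{eq}
b\bar\omega u=b\kappa+N+\gamma\kappa_t+\mathcal T+M,
\end{equation}
where
\[
M=\int_s^1(q(\xi)-q(s))\times(\rho q_{tt}+\beta q_t)(\xi)\,d\xi,\qquad
\mathcal T=\begin{cases}\int_s^1\gamma\kappa^2\theta_t\,d\xi&\text{for (R)},\\0&\text{for (KV)}.\end{cases}
\]
Reversing the steps, a smooth solution of \eqref{eq} with $\kappa=0$ near $s=1$ gives a classical solution of \eqref{pde} and of its boundary conditions.

A \emph{motion} is a pair $(\theta,u)$ solving \eqref{eq} almost everywhere, with $\theta(0,t)=0$, $|u|\le1$, and $\kappa,\kappa_t,q_{tt}$ bounded on bounded time intervals. To construct motions, we prescribe $\theta$, read $u$ from \eqref{eq}, and check that $|u|\le1$. We shall often use the identity
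\begin{equation}\label{M}
M=A_t+q_t\times P+D,
\end{equation}
in which
\[
P=\int_s^1\rho q_t\,d\xi,\qquad A=\int_s^1(q(\xi)-q(s))\times\rho q_t\,d\xi,\qquad D=\int_s^1(q(\xi)-q(s))\times\beta q_t\,d\xi .
\]

\subsection{Equilibria and costs}
For a motion at rest, \eqref{eq} reduces to $\kappa=\bar\omega u$, as found in \cite{CLL}. The equilibria are thus the functions $\theta_v(s)=\int_0^s\bar\omega v$ with $v$ measurable and $|v|\le1$. They form a compact convex subset of $C[0,1]$, and $R$ is its image under $E$. With $\Phi(\theta)=\frac12|E(\theta)-q^*|^2$, the costs of an equilibrium and of a periodic motion are
\[
J(v)=\frac12\|v\|^2+\frac1\tau\Phi(\theta_v),\qquad \mathcal J=\Big\langle\frac12\|u\|^2+\frac1\tau\Phi(\theta)\Big\rangle .
\]
We call $\frac12\|u\|^2$ the \emph{effort}. By weak compactness $J$ attains its minimum $J^\circ$, and rest is optimal if $\mathcal J\ge J^\circ$ for every periodic motion.

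From now on we fix $s_0\in(0,1)$ such that $\psi:=\int_0^{s_0}\bar\omega<\pi$, and we set
\[
\hat\theta(s)=\int_0^{\min(s,s_0)}\bar\omega,\qquad\hat z=E(\hat\theta),\qquad e=\bt(\psi),\qquad\Lambda(s)=\int_s^1\sin(\psi-\hat\theta)\,d\xi .
\]
The function $\Lambda$ is positive on $[0,s_0)$, and $\Lambda(s)\sim\frac12\bar\omega(s_0)(s_0-s)^2$ as $s\uparrow s_0$.

\begin{proposition}\label{psupport}
Every equilibrium $\theta$ satisfies $e\cdot E(\theta)\le e\cdot\hat z$, with equality only for $\theta=\hat\theta$. In particular, if $q^*=\hat z+de$ with $d>0$, then $\hat\theta$ is the only equilibrium minimizing $\Phi$, and $J^\circ\ge d^2/(2\tau)$.
\end{proposition}
\begin{proof}
We have $e\cdot E(\theta)=\int\cos(\psi-\theta)$. On $[0,s_0]$, the inequalities $|\theta|\le\hat\theta\le\psi<\pi$ give $\cos(\psi-\theta)\le\cos(\psi-\hat\theta)$, with equality only if $\theta=\hat\theta$. On $[s_0,1]$ the right hand side is $1$, and equality everywhere forces $\theta=\psi$ by continuity.
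\end{proof}

We also fix $s_0<s_1<s_2<1$ and nonnegative functions $\varphi_1\in C_c^\infty(0,s_0)$, $\varphi_2\in C_c^\infty(s_0,s_1)$ with integral $1$.

\section{Holding the tip beyond the reachable set}\label{sR}
In this section we assume law (R). We first find a cycle of shapes that produces a constant torque, and then insert a small copy of it in the straight part of $\hat\theta$.

\begin{proposition}\label{pmotor}
There is a smooth function $\vartheta(x,t)$, $2\pi$-periodic in $t$ and compactly supported in $0<x<1$, such that, for some $k_0>0$ and all $t$,
\[
\int\vartheta\,dx=0,\qquad\int\vartheta_x^2\vartheta_t\,dx=-k_0 .
\]
\end{proposition}
\begin{proof}
Take $0\ne f\in C_c^\infty(0,\frac14)$ with zero integral. The function $w=f'^2-ff''$ is not zero, because $\int w=2\int f'^2$. Let $\vartheta^0=w'+f\cos t+f'\sin t$. Then $\int\vartheta^0dx=0$, and $\int(\vartheta^0_x)^2\vartheta^0_t\,dx$ is a trigonometric polynomial of degree at most $3$, with mean $\int w''w=-\int w'^2<0$. In
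\[
\vartheta(x,t)=\sum_{j=0}^3\vartheta^0\big(x-\tfrac j4,\,t+\tfrac{j\pi}2\big)
\]
the terms have disjoint supports, and the phase shifts cancel the harmonics of order $1,2,3$.
\end{proof}

\begin{proposition}\label{pR}
Assume law {\rm(R)}. There are a disc $\mathcal N$ centred at $\hat z$ and a number $\tau_0>0$, independent of $\Gamma\ge1$, with the following properties.
\begin{enumerate}
\item[(i)] For every $z\in\mathcal N$ there is a smooth periodic motion with $|u|<1$ and $q(1,t)=z$ for all $t$. At each time, its effort is smaller than that of any equilibrium with tip $z$.
\item[(ii)] If $\tau\le\tau_0$, and either $q^*\in\mathcal N$ or $q^*=\hat z+de$ with $d>0$, then rest is not optimal.
\end{enumerate}
\end{proposition}
\begin{proof}
Multiplying $\vartheta$ by a small positive constant, we may assume that
\begin{equation}\label{small}
b\sup|\vartheta_x|+g\sup|\vartheta_{xt}|\le b\bar\omega/2\qquad\text{on }[s_1,s_2].
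\end{equation}
Let $0<\ell\le\delta$ be small parameters and put $r=(\delta\ell^2)^{1/3}$. The constants below do not depend on $\delta$ or $\ell$. Take a smooth $\chi:\RR\to[0,1]$ with $\chi=1$ on $(-\infty,-1]$ and $\chi(x)+\chi(-x)=1$, and define
\[
v_0(s)=\chi\Big(\frac{s-s_0}r\Big),\qquad\theta_0=\theta_{v_0}.
\]
We have $\theta_0=\hat\theta$ for $s\le s_0-r$. For $|s-s_0|\le r$ both functions are $\psi+O(r)$. For $s\ge s_0+r$, the symmetry of $\chi$ shows that $\theta_0$ equals a constant $\psi_0=\psi+O(r^2)$. Therefore
\begin{equation}\label{round}
E(\theta_0)-\hat z=O(r^2),\qquad e\cdot(E(\theta_0)-\hat z)=O(r^3),\qquad\|v_0\|^2=s_0-r\int_\RR\chi(1-\chi).
\end{equation}

\emph{Fixing the tip.} Let $|z-\hat z|\le r^3$. We look for a motion of the form
\[
\theta=\theta_0+\alpha_1\Big(\frac t\Gamma\Big)\varphi_1+\alpha_2\Big(\frac t\Gamma\Big)\varphi_2+\ell\,\vartheta\Big(\frac{s-s_1}\ell,\frac t\Gamma\Big).
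\]
The last term acts only in the cell $[s_1,s_1+\ell]$, so that $E(\theta)=E(\theta_0+\alpha_1\varphi_1+\alpha_2\varphi_2)+\varpi(t/\Gamma)$ with
\[
\varpi=\ell\int\big(\bt(\psi_0+\ell\vartheta)-\bt(\psi_0)\big)dx .
\]
Since $\int\vartheta\,dx=0$, we have $\varpi=O(\ell^3)$ in $C^2$. Moreover
\begin{equation}\label{rank}
DE(\hat\theta)\varphi_2=\bn(\psi),\qquad e\cdot DE(\hat\theta)\varphi_1=\int\sin(\psi-\hat\theta)\varphi_1=:a_1>0 .
\end{equation}
The inverse function theorem then yields smooth periodic functions $\alpha_1,\alpha_2$ such that $E(\theta)\equiv z$, with $\alpha_j=O(r^2)$ and $\alpha_j',\alpha_j''=O(\ell^3)$. The component of this equation along $e$ reads
\[
e\cdot(z-E(\theta_0))=a_1\alpha_1+O(r^4+\ell^3).
\]
Hence \eqref{round} gives the better estimate $\alpha_1=O(r^3)=O(\delta\ell^2)$.

\emph{The control.} For $s\ge s_1+\ell$ the tentacle is straight and at rest, so \eqref{eq} holds with $u=0$. The quantities $\Gamma q_t$ and $\Gamma^2q_{tt}$ are $O(\ell^3)$ on $[0,s_1]$ and $O(\ell^2)$ in the cell, so that $M=O(\ell^3)$. For small $\ell$ we also have $|\kappa|<\omega$, that is $N=0$. In the cell $\mathcal T=O(\ell^2)$, and \eqref{small} gives $|u|\le\frac12+O(\ell^2)$. On $[0,s_1]$,
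\[
\mathcal T=\ell^2\int g(s_1+\ell x)\vartheta_x^2\vartheta_t\,dx+O(\ell^3)=-k_0g(s_1)\ell^2+O(\ell^3),
\]
and consequently
\begin{equation}\label{uR}
u=v_0+\frac{\alpha_2\varphi_2'}{\bar\omega}-\frac{k_0g(s_1)}{b\bar\omega}\,\ell^2+O(\delta\ell^2).
\end{equation}
We fix $\delta$ so small that the sum of the last two terms is negative. For small $\ell$ the function $v_0$ vanishes on the support of $\varphi_2$, and we obtain $|u|<1$ everywhere.

\emph{The effort.} By \eqref{round} and \eqref{uR}, $\|u\|^2\le s_0-cr+O(r^2+\ell)$. Since $\ell=o(r)$ as $\ell\to0$, we can fix $\ell$ and find $\delta_0>0$ such that $\frac12\|u\|^2\le\frac12s_0-\delta_0$, for all $t$ and all the points $z$ considered.

We claim that $J^\circ>\frac12s_0-\delta_0$ if $q^*$ is close to $\hat z$ and $\tau$ is small. Otherwise there is a sequence of equilibria with effort at most $\frac12s_0-\delta_0$ whose tips converge to $\hat z$. A weak limit of their controls reaches $\hat z$ and satisfies the same bound. By Proposition \ref{psupport} it is the characteristic function of $[0,s_0]$, a contradiction.

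The claim determines $\mathcal N$ and $\tau_0$, and proves (i) as well as (ii) for $q^*\in\mathcal N$. Finally, fix $d_0>0$ with $\hat z+d_0e\in\mathcal N$. If $q^*=\hat z+de$ with $d\ge d_0$, holding the tip at $\hat z+d_0e$ costs at most $\frac12+(d^2-d_0^2)/(2\tau)$. This is less than $J^\circ$ once we require $\tau_0<d_0^2$.
\end{proof}

The disc $\mathcal N$ contains points outside the convex hull of $R$. It also contains interior points of $R$, namely $E(\lambda\hat\theta)$ for $\lambda<1$ close to $1$, by \eqref{rank}.

In \cite{CLL} the friction force is written as $-\gamma q_{sssst}$, which coincides with law (R) for constant $\gamma$. Proposition \ref{pR} also holds for that expression with variable $\gamma$. Indeed, it adds to the right hand side of \eqref{eq} the term
\[
\int_s^1\big(2\gamma'\kappa_t+\gamma''(q(\xi)-q(s))\times q_{\xi\xi t}\big)d\xi .
\]
We integrate by parts once in the first summand and twice in the second, and use $\int\vartheta\,dx=0$. The term is then seen to be $O(\ell^3)$ on $[0,s_1]$, $O(\ell)$ in the cell and zero beyond it, so the proof is unaffected.

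\section{Trembling with Kelvin--Voigt friction}\label{sKV}
We now assume law (KV). By \eqref{eq} and \eqref{M}, inertia adds $\av{P\times q_t}/b$ to the mean curvature of a periodic motion. We look for a vibration that needs no control on $[0,s_0]$, and for which this addition moves the tip in the direction $e$.

\subsection{The linearized equation}
Let $h>0$ be small. In this section $t$ denotes the original time multiplied by $\Gamma h^{-4}$, and dots are derivatives in this variable. If $\theta=\theta_0(s)+y(s,t)$ and $|\kappa|\le\omega$, then \eqref{eq} becomes
\begin{equation}\label{scaled}
b\bar\omega u=b\theta_0'+\Gamma^2\big(\Gamma^{-2}by_s+h^{-4}g\dot y_s+\mathcal M[\theta_0+y]\big),
\end{equation}
where
\[
\mathcal M[\theta]=\int_s^1(q(\xi)-q(s))\times(h^{-8}\rho\ddot q+h^{-4}\Gamma^{-1}\beta\dot q)\,d\xi .
\]
We use the norm $|y|_*=\sup(|y|+|\dot y|+|\ddot y|)$ on $2\pi$-periodic functions. The map $\mathcal M$ is smooth from this norm to the uniform norm, and it vanishes on functions independent of time. For fixed $h$, its derivatives are locally bounded uniformly in $\Gamma$. Hence the bracket in \eqref{scaled} equals
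\begin{equation}\label{taylor}
\mathcal Ly+\mathcal Q(y)+O\big(|y|_*^3+|y|_*\,|\theta_0-\hat\theta|_*\big),
\end{equation}
where $\mathcal L$ is its linear part at $\hat\theta$ and $\mathcal Q(y)=\frac12D^2\mathcal M[\hat\theta](y,y)$.

We compute $\mathcal L$ on the harmonics $y=\re\big(\Theta(s)e^{ijt}/(i\Omega)\big)$, with $j\in\{1,2\}$, $\Omega=jh^{-4}$ and $\Theta(0)=0$. We take the frame $\bt,\bn$ along $\hat\theta$, extend the scalar and vector products bilinearly to $\mathbb C^2$, and define
\[
\tilde g=g+\frac b{i\Omega\Gamma^2},\qquad\tilde\rho=\rho+\frac\beta{i\Omega\Gamma},
\]
\begin{equation}\label{defs}
V=\int_0^s\Theta\bn=U\bt+W\bn,\qquad Z=\int_s^1\tilde\rho V=I\bt+p\bn,\qquad m=-i\Omega\int_s^1p .
\end{equation}
Here $V$ is the first order amplitude of $h^{-4}\dot q$, and $\mathcal Ly=\re\big((\tilde g\Theta'-m)e^{ijt}\big)$. Thus the equation $\mathcal Ly=\re(fe^{ijt})$ on $[0,s_0]$ leads to
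\begin{equation}\label{ode}
\begin{aligned}
I'&=\bar\omega p-\tilde\rho U,&\quad p'&=-\bar\omega I-\tilde\rho W,&\quad U'&=\bar\omega W,\\
W'&=\Theta-\bar\omega U,&\tilde g\Theta'&=m+f,&m'&=i\Omega p,
\end{aligned}
\end{equation}
with
\begin{equation}\label{bc}
U(0)=W(0)=\Theta(0)=0,\qquad I(s_0)=U(s_0)\int_{s_0}^1\tilde\rho .
\end{equation}
The last condition holds because $U$ is constant on the straight segment.

Conversely, every smooth solution of \eqref{ode}--\eqref{bc} comes from a harmonic on $[0,1]$, and we may prescribe $W(1)$. To see this, extend $\Theta$ smoothly, with $\Theta=0$ on $[s_1,1]$, and put $W=W(s_0)+\int_{s_0}^s\Theta$ for $s>s_0$. The functions \eqref{defs} agree on $[0,s_0]$ with the given solution provided that
\begin{equation}\label{match}
\int_{s_0}^1\tilde\rho W=p(s_0),\qquad\int_{s_0}^1(s-s_0)\tilde\rho W=\frac{i\,m(s_0)}\Omega .
\end{equation}
The functions $1$, $\int_s^1\rho$ and $\int_s^1(\xi-s_0)\rho$ are linearly independent on $(s_0,s_1)$, and $\tilde\rho=\rho+O(h^4)$. So, for small $h$, we can satisfy \eqref{match} and assign $W(1)$ by adding to $\Theta$ a combination of three fixed functions of $C_c^\infty(s_0,s_1)$. The coefficients solve a uniformly invertible linear system. We call this procedure \emph{completion}.

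\begin{proposition}\label{psolve}
Fix a small $h$. For every smooth $f$ on $[0,s_0]$ and every $W_1\in\mathbb C$ there is a smooth $\Theta$, vanishing at $0$ and on $[s_1,1]$, such that $\tilde g\Theta'-m=f$ on $[0,s_0]$ and $W(1)=W_1$. Its $C^1$ norm is at most $C_h(\sup|f|+|W_1|)$, uniformly in $\Gamma$.
\end{proposition}
\begin{proof}
The solutions of \eqref{ode} with $f=0$ and $U(0)=W(0)=\Theta(0)=0$ form a space of dimension three. We claim that they do not all satisfy the last condition in \eqref{bc}. Otherwise, some nonzero solution would satisfy \eqref{bc} and $p(s_0)=m(s_0)=0$. We integrate the identity
\[
\big(m\overline\Theta-i\Omega Z\cdot\overline V\big)'=\tilde g|\Theta'|^2+i\Omega\tilde\rho|V|^2
\]
over $[0,s_0]$ and take real parts. Since $\re(i\tilde\rho)\ge0$, we get $\int_0^{s_0}g|\Theta'|^2\le0$. Then \eqref{ode} shows in turn that $\Theta,V,m,p,I$ vanish, a contradiction.

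The argument holds for every $\Gamma^{-1}$ in the compact interval $[0,1]$. We can therefore correct the solution of \eqref{ode} with zero initial data by a uniformly bounded homogeneous solution, so as to satisfy \eqref{bc}, and then complete it.
\end{proof}

\subsection{A boundary layer that curls the arc}
\begin{proposition}\label{player}
For all small $h$ and all $\Gamma\ge1$ there is a smooth first harmonic $y_1$, vanishing at $s=0$ and on $[s_1,1]$, such that $\mathcal Ly_1=0$ on $[0,s_0]$, $W(1)=0$, $|U(1)|\le Ch$, and
\[
\mathcal G:=-\int_0^{s_0}\frac\Lambda b\av{\mathcal Q(y_1)}\,ds-\frac12\int\av{y_1^2}\,ds\ge ch^3 .
\]
Here $c,C$ do not depend on $h$. For fixed $h$, the amplitude $\Theta$ is bounded in $C^1$ uniformly in $\Gamma$.
\end{proposition}
\begin{proof}
Take $j=1$ and $f=0$. In the variables $Y=(I/h,\,p,\,U,\,hW,\,h^2\Theta,\,h^3m)$, system \eqref{ode} reads $hY'=(K(s)+O(h^2))Y$, where
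\[
KY=\big(\bar\omega Y_2-\rho Y_3,\ -\rho Y_4,\ \bar\omega Y_4,\ Y_5,\ Y_6/g,\ iY_2\big).
\]
The eigenvalues of $K$ are $0$, twice, and the four roots of $\lambda^4=-i\rho/g$. Two of these roots have positive real part and two have negative real part. Let $\mathcal B$ be the plane $Y_1=Y_3=Y_4=Y_5=0$. There is a nonzero solution with $Y(0)\in\mathcal B$ that satisfies the last condition in \eqref{bc}. We normalize it by $|Y(s_0)|=1$, so that $Y_3(s_0)=O(h)$.

\emph{Localization.} We claim that, for some $c_1>0$,
\begin{equation}\label{decay}
\int_0^{s_0}e^{2c_1(s_0-s)/h}|Y|^2ds\le Ch .
\end{equation}
We use a quadratic Lyapunov function, as is usual for dichotomies \cite{Coppel}. Choose $2c_1$ smaller than all the nonzero numbers $|\lambda+\overline{\lambda'}|$, where $\lambda,\lambda'$ are eigenvalues of $K(s)$ and $s\in[0,s_0]$. This is possible because the spectrum is a fixed set multiplied by $(\rho/g)^{1/4}$. The equation $\Pi K+K^*\Pi=2c_1\Pi+\mathrm{Id}$ then has a unique solution $\Pi(s)$, which is smooth and Hermitian. For small $h$, the function $L=Y^*\Pi Y$ satisfies
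\begin{equation}\label{lyap}
hL'\ge2c_1L+\tfrac12|Y|^2 .
\end{equation}
Integrating the corresponding identity for the frozen system $Y_x=K(0)Y$ from $x=-\infty$, we see that $\Pi(0)$ is positive definite on the unstable subspace of $K(0)$.

Every nonzero vector of $\mathcal B$ has a nonzero unstable component. Indeed, if that component vanishes, then $Y_2$ in the frozen system is a combination of the two decaying exponentials. The conditions $Y_4(0)=Y_5(0)=0$ mean that its first two derivatives vanish at $0$. Hence $Y_2\equiv0$ and $Y_6\equiv0$, so the vector is zero.

In the frozen system the unstable component grows exponentially, and the others at most linearly. By continuous dependence, there is a fixed $x_0$ such that $L(hx_0)\ge|Y(0)|^2$ for all small $h$. Moreover $|Y|\le C|Y(0)|$ on $[0,hx_0]$. Integrating \eqref{lyap} from $hx_0$ to $s_0$ now gives \eqref{decay}.

\emph{Completion and error terms.} We continue the solution to $[s_0,s_0+h]$, cut $\Theta$ off in this interval, and complete it with $W(1)=0$. The three coefficients of the completion are $O(h^{-1})$. On $[s_0,1]$ we thus have $U=O(h)$ and $W=O(h^{-1})$. Together with \eqref{decay}, this yields
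\[
\int|\Theta|^2=O(h^{-3}),\qquad\int|V|=O(h^{-1}),\qquad\int|U||W|=O(1),\qquad\int\Lambda|V|=O(h^2).
\]
In particular $\int\av{y_1^2}=O(h^5)$. The quadratic part of the average of \eqref{M} is
\[
\av{\mathcal Q(y_1)}=\frac12\re\Big(V\times\int_s^1\rho\overline V\Big)+\frac{h^4}{2\Gamma}\operatorname{Im}\int_s^1\beta\,(V(\xi)-V(s))\times\overline{V(\xi)}\,d\xi .
\]
Since $|V\times\overline V|\le2|U||W|$ and $\int_s^1\rho V=Z+O(h^3)$, we obtain
\begin{equation}\label{gain}
\mathcal G=\frac12\int_0^{s_0}\frac\Lambda b\re\big(\overline{Y_1}Y_4-\overline{Y_2}Y_3\big)ds+O(h^4).
\end{equation}

\emph{The limit profile.} Consider any sequence $h\to0$, with arbitrary values of $\Gamma$. Along a subsequence, $Y(s_0+hx)$ converges locally uniformly on $x\le0$ to a nonzero solution of $Y_x=K(s_0)Y$ with $Y_3(0)=0$. By \eqref{decay} this solution is square integrable. With the coefficients evaluated at $s_0$, it therefore has the form
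\[
Y_1=2\bar\omega F,\qquad Y_2=F',\qquad Y_3=-\frac{\bar\omega}\rho F',\qquad Y_4=-\frac1\rho F'',
\]
where $F$ decays at $-\infty$, $gF''''=-i\rho F$ and $F'(0)=0$. Estimate \eqref{decay} also allows us to pass to the limit in \eqref{gain}:
\[
\frac{\mathcal G}{h^3}\to\frac{\bar\omega^2}{4b\rho}\int_{-\infty}^0x^2\big(|F'|^2-2\re(\overline FF'')\big)dx=\frac{\bar\omega^2}{4b\rho}\int_{-\infty}^0\big(3x^2|F'|^2-2|F|^2\big)dx .
\]
Up to a factor and a dilation of $x$, which do not affect the sign, $F=e^{\lambda x}+ie^{i\lambda x}$ with $\lambda=e^{-i\pi/8}$. Put $k_1=1/(2\cos\frac\pi8)$ and $k_2=1/(2\sin\frac\pi8)=(1+\sqrt2)k_1$. Using $\overline\lambda+i\lambda=e^{i\pi/4}/k_1$, we find
\[
\int_{-\infty}^0|F|^2=k_1+k_2+\sqrt2\,k_1=2k_2,\qquad\int_{-\infty}^0x^2|F'|^2=2k_1^3+2k_2^3+2\sqrt2\,k_1^3>2k_2^3 .
\]
Since $k_2>1$, the limit is positive. The sequence was arbitrary, so $\mathcal G\ge ch^3$ for all small $h$, uniformly in $\Gamma$.
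\end{proof}

\subsection{Exact periodic motions}
\begin{proposition}\label{pKV}
Assume law {\rm(KV)}, and let $q^*=\hat z+de$ with $d>0$. There is $c>0$ such that, for every $\Gamma\ge1$, some smooth periodic motion with $|u|<1$ satisfies
\[
\av{|q(1,\cdot)-q^*|^2}\le d^2-c\,\Gamma^{-2}.
\]
The mean position of its tip lies outside the convex hull of $R$, and rest is not optimal if $\tau\Gamma^2<c$.
\end{proposition}
\begin{proof}
By Proposition \ref{player}, we can fix $h$ so small that $h^8|U(1)|^2\le d\,\mathcal G$ for all $\Gamma$. From now on the constants may depend on $h$. Proposition \ref{psolve} provides a second harmonic $y_2$ such that
\[
\mathcal Ly_2+\mathcal Q(y_1)=\av{\mathcal Q(y_1)}\qquad\text{on }[0,s_0],
\]
and such that $\int\cos(\hat\theta-\psi)y_2-\frac12\int\sin(\hat\theta-\psi)y_1^2$ is constant in time. For the latter condition we use that $\int\cos(\hat\theta-\psi)\Theta=W(1)$ can be prescribed.

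Let $\delta>0$ be small and $a=\delta\Gamma^{-2}$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,s_0-\delta^2a]$ and supported in $[0,s_0)$. Define
\[
\theta_0(s)=\int_0^s\chi\Big(\bar\omega-\delta a\Big(\frac{\av{\mathcal Q(y_1)}}b+\sqrt\delta\Big)\Big)d\xi,\qquad y=ay_1+a^2y_2+\alpha(t)\varphi_2,
\]
and $\theta=\theta_0+y$. Note that $\theta_0-\hat\theta=O(\delta a)$, and that $\theta=\psi_0:=\theta_0(1)$ on $[s_1,1]$.

For $\alpha=0$, Taylor's formula and the choice of $y_1,y_2$ show that $\int\sin(\theta-\psi_0)$ is a constant plus a remainder that is $O(\delta a^2)$ in $C^2$. Its derivative with respect to $\alpha$ is close to $1$. By the implicit function theorem, a smooth periodic $\alpha$, of size $O(\delta a^2)$ in $C^2$, makes it exactly constant. The part $[s_1,1]$ of the tentacle is then a segment sliding along a fixed line, so \eqref{eq} holds there with $u=0$.

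For small $\delta$ we have $|\kappa|<\omega$. On $[s_0,s_1]$, equation \eqref{scaled} gives $u=O(\Gamma^2a)=O(\delta)$. On $[0,s_0]$, equations \eqref{scaled} and \eqref{taylor} give
\[
b\bar\omega u=b\theta_0'+\delta a\big(\av{\mathcal Q(y_1)}+O(\delta)\big)\le b\bar\omega-\delta a\big(b\sqrt\delta-O(\delta)\big),
\]
and also $u\ge-O(\delta a)$. Hence $|u|<1$ for small $\delta$, uniformly in $\Gamma$.

It remains to locate the tip. Expanding $e\cdot E(\theta)=\int\cos(\psi-\theta)$ and using $a^2\le\delta a$, we get
\[
\av{e\cdot(E(\theta)-\hat z)}\ge\int_0^{s_0}\Lambda(\theta_0'-\bar\omega)-\frac{a^2}2\int\av{y_1^2}-O(\delta a^2)\ge\delta a\big(\mathcal G-O(\sqrt\delta)\big).
\]
Moreover $|E(\theta)-\hat z|\le a(h^4|U(1)|+O(\delta))$. Therefore
\[
\av{|E(\theta)-q^*|^2}\le d^2-\delta a\big(2d\,\mathcal G-h^8|U(1)|^2-O(\sqrt\delta)\big)\le d^2-\tfrac12d\,\mathcal G\,\delta^2\Gamma^{-2}
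\]
for a fixed small $\delta$. By Jensen's inequality, the mean tip is at distance less than $d$ from $q^*$, and so it lies beyond the line of Proposition \ref{psupport}. Finally, $\mathcal J\le\frac12+(d^2-c\Gamma^{-2})/(2\tau)<J^\circ$ if $\tau\Gamma^2<c$.
\end{proof}

\section{The dynamic optimal control problem}\label{sdyn}
We go back to the original time variable. We show that the order $\Gamma^{-2}$ in Proposition \ref{pKV} cannot be improved, and then we discuss the cost \eqref{cost}. For variations $y$ with $y(0)=0$ we have
\begin{equation}\label{dPhi}
D\Phi(\theta)y=\int\zeta[\theta]\,y_s,\qquad D^2\Phi(\theta)(y,y)=\Big|\int y\,\bn(\theta)\Big|^2+(q^*-E(\theta))\cdot\int y^2\,\bt(\theta),
\end{equation}
where $\zeta[\theta](s)=(E(\theta)-q^*)\cdot\int_s^1\bn(\theta)$. We denote by $v^\circ$ a minimizer of $J$, by $\theta^\circ$ and $q^\circ$ the corresponding equilibrium, and we set $\zeta^\circ=\zeta[\theta^\circ]$.

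\subsection{Optimality of rest}
\begin{proposition}\label{prest}
Assume law {\rm(KV)} and $|q^*|\le r_0$. Suppose that either $\beta=0$, or
\begin{equation}\label{growth}
J(v)\ge J^\circ+\frac{c_0}\tau\|\theta_v-\theta^\circ\|^2\qquad\text{for all }|v|\le1,
\end{equation}
with $c_0>0$. There are $c,C_0>0$, depending only on the coefficients, on $r_0$ and on $c_0$, such that the following holds when $\tau\Gamma^2\ge C_0$. Every periodic motion satisfies
\[
\mathcal J\ge J^\circ+c\,\Gamma^2\av{\|\kappa_t\|^2},
\]
and every motion starting at rest from an equilibrium satisfies
\[
\mathcal J_T\ge TJ^\circ+c\,\Gamma^2\int_0^T\|\kappa_t\|^2dt-C',
\]
where $C'$ may depend on $\tau$ and $\Gamma$, but not on $T$ or on the motion.
\end{proposition}
\begin{proof}
We begin with a periodic motion. Put $k=\|\kappa_t\|$, so that $|q_t|+|P|+|A|+|D|\le Ck$.

\emph{A bound on the energy.} Let
\[
\mathcal E=\int\Big(\frac12\rho|q_t|^2+\frac12b\kappa^2+\frac14\nu(\kappa^2-\omega^2)_+^2\Big).
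\]
We multiply \eqref{eq} by $\kappa_t$. Since $\int M\kappa_t=\int(\rho q_{tt}+\beta q_t)\cdot q_t$, we get
\begin{equation}\label{energy}
\mathcal E_t+\int\gamma\kappa_t^2\le\int b\bar\omega u\kappa_t,
\end{equation}
and hence $\mathcal E_t+c\Gamma k^2\le C/\Gamma$. Let $\mathcal E$ attain its maximum $\mathcal E_*$ at $t_0$, and let $S=[t_0-n\Gamma,t_0]$, with $n\ge1$ to be chosen. The last inequality implies
\[
\mathcal E\ge\mathcal E_*-Cn\ \text{ on }S,\qquad\int_Sk^2dt\le\frac{Cn}\Gamma,\qquad\int_Sk\,dt\le Cn .
\]
Next we multiply \eqref{eq} by $\kappa$ and use \eqref{M}:
\[
2\mathcal E-Ck^2\le\int(b\kappa+N)\kappa\le C(1+\Gamma k+k^2)\sqrt{\mathcal E_*}+Ck^2-\frac d{dt}\int A\kappa .
\]
Here $|\int A\kappa|\le C\mathcal E_*$. Averaging over $S$ gives $2\mathcal E_*\le Cn+C\sqrt{\mathcal E_*}+C\mathcal E_*/n$, with $C$ independent of $n$. For a fixed large $n$ we conclude that $\mathcal E_*\le C$.

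\emph{Comparison with a moving equilibrium.} For each $s$, let $v$ be the periodic solution of $\gamma v_t+bv=bu$. Then $|v|\le1$, so $\theta_{v(\cdot,t)}$ is an equilibrium for every $t$. Since $\av{v(u-v)}=0$,
\begin{equation}\label{split}
\mathcal J=\av{J(v)}+\frac12\av{\|u-v\|^2}+\frac1\tau\av{\Phi(\theta)-\Phi(\theta_v)} .
\end{equation}
Set $w=\bar\omega v$, $\eta=\kappa-w$ and
\begin{equation}\label{X}
X=\av{\|w_t\|^2}\le C\,\Gamma^{-2}\av{\|u-v\|^2}.
\end{equation}
The energy bound gives $\|\eta\|\le C$, and \eqref{eq} becomes
\begin{equation}\label{eta}
\gamma\eta_t+b\eta+N=-A_t-q_t\times P-D .
\end{equation}
Where $N\ne0$, the function $\eta$ has the sign of $N$ and $|\eta|\ge\omega-\bar\omega$. Thus $N\eta\ge c|N|$. Multiplying \eqref{eta} by $\eta$ and averaging, we obtain
\[
\Big\langle\|\eta\|^2+\int|N|\Big\rangle\le C\av{k(k+\|w_t\|)+k^2+k\|\eta\|},
\]
so the left hand side is at most $C(\av{k^2}+X)$. On the other hand $b\bar\omega u=\gamma w_t+bw$ and $\av{w\kappa_t}=-\av{w_t\eta}$. Averaging \eqref{energy} and dividing by $\Gamma$ therefore gives $\av{k^2}\le C\av{\|w_t\|(k+\|\eta\|)}$. The two estimates together yield
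\begin{equation}\label{all}
\Big\langle k^2+\|\eta\|^2+\int|N|\Big\rangle\le CX .
\end{equation}

\emph{The position of the tip.} Let $\zeta=\zeta[\theta_v]$ and $\Delta=\|\theta_v-\theta^\circ\|$. Then $|\zeta|\le C$, $|\zeta_t|\le C\|w_t\|$ and $|\zeta-\zeta^\circ|\le C\Delta$. By \eqref{dPhi},
\[
\Phi(\theta)-\Phi(\theta_v)\ge\int\zeta\eta-C\|\eta\|^2 .
\]
Let $\phi$ be the periodic solution of $-\gamma\phi_t+b\phi=\zeta$. For each $s$, the function $b\phi$ is the convolution in time of $\zeta$ with a probability density. Hence
\[
|\phi|\le C,\qquad\av{\|\phi_t\|^2}\le CX,\qquad\av{\|b\phi-\zeta^\circ\|^2}\le C\av{\Delta^2}.
\]
Integrating by parts in time and using \eqref{eta} and \eqref{all}, we find
\[
\Big\langle\int\zeta\eta\Big\rangle=\Big\langle\int\big(\phi_tA-\phi\,(q_t\times P+N+D)\big)\Big\rangle\ge-CX-\Big|\Big\langle\int\phi D\Big\rangle\Big| .
\]
If $\beta=0$, the last term vanishes. Otherwise let $D^\circ=\int_s^1(q^\circ(\xi)-q^\circ(s))\times\beta q_t\,d\xi$. We have $\av{D^\circ}=0$ and $|D-D^\circ|\le Ck(\Delta+\|\eta\|)$, so that
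\[
\Big|\Big\langle\int\phi D\Big\rangle\Big|\le C\av{k\,(\|b\phi-\zeta^\circ\|+\Delta+\|\eta\|)}\le c_0\av{\Delta^2}+CX .
\]
In \eqref{split}, the term $c_0\av{\Delta^2}$ is absorbed by \eqref{growth}. In both cases, \eqref{X} gives
\[
\mathcal J\ge J^\circ+\Big(\frac12-\frac C{\tau\Gamma^2}\Big)\av{\|u-v\|^2}.
\]
With \eqref{X} and \eqref{all}, this proves the first assertion.

\emph{Finite horizon.} For a motion starting at rest from an equilibrium, $\mathcal E(0)\le C$. Let $t_0$ be a maximum point of $\mathcal E$ on $[0,T]$. If $t_0\ge n\Gamma$, the first step applies unchanged, and otherwise $\mathcal E_*\le\mathcal E(0)+Cn$. We now take averages over $[0,T]$, with $v(\cdot,0)=0$ and $b\phi(\cdot,T)=\zeta(\cdot,T)$. The convolution formula for $b\phi$ holds if $\zeta$ is extended as a constant for $t>T$. The integrations by parts produce boundary terms involving only $\mathcal E,q,A,v,\phi$ and the $L^2$ norms of $\kappa$ and $\eta$, all of which are bounded independently of $T$. Thus every averaged relation above holds up to an error $C'/T$. The terminal term in \eqref{cost} is nonnegative, and the second assertion follows.
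\end{proof}

\subsection{The friction threshold}
\begin{proposition}\label{pthreshold}
Assume law {\rm(KV)}, and let $q^*=\hat z+de$ with $d>0$. There are $c,C,\tau_1>0$ such that, for all $\tau\le\tau_1$ and $\Gamma\ge1$, rest is optimal if $\tau\Gamma^2\ge C$, and is not optimal if $\tau\Gamma^2<c$. Moreover, taking the infimum over periodic motions,
\[
c\,\Gamma^{-2}\le d^2-\inf\av{|q(1,\cdot)-q^*|^2}\le C\,\Gamma^{-2}.
\]
\end{proposition}
\begin{proof}
We verify \eqref{growth} for small $\tau$, with $c_0$ independent of $\tau$. Comparison with $\hat\theta$ gives $\tau J^\circ\le(d^2+\tau)/2$. By Proposition \ref{psupport} and compactness, $\theta^\circ\to\hat\theta$ uniformly as $\tau\to0$. For the same reason, if $\theta_v$ lies outside a fixed uniform neighbourhood of $\hat\theta$, then $\tau(J(v)-J^\circ)$ is bounded below by a positive constant for small $\tau$. It is therefore enough to consider $\theta_v$ uniformly close to $\hat\theta$.

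Put $y=\theta_v-\theta^\circ$. By \eqref{dPhi}, for some $\theta$ on the segment between $\theta^\circ$ and $\theta_v$,
\begin{equation}\label{second}
\tau(J(v)-J^\circ)\ge\int(\tau v^\circ+\bar\omega\zeta^\circ)(v-v^\circ)+\frac12\int(q^*-E(\theta))\cdot\bt(\theta)\,y^2 .
\end{equation}
The first integrand is nonnegative almost everywhere, by the minimality of $v^\circ$. Choose $s'\in(0,s_0)$ with $\psi-\hat\theta(s')<\pi/3$. Since $\zeta^\circ\to-d\Lambda$ uniformly, we have $\tau v^\circ+\bar\omega\zeta^\circ\le-c$ on $[0,s']$. The first integral in \eqref{second} is thus at least $c\int_0^{s'}|v-v^\circ|\ge c\sup_{[0,s']}|y|$. The second term is at least
\[
\frac d8\int_{s'}^1y^2-C\sup_{[0,s']}|y|^2 .
\]
As $y$ is uniformly small, \eqref{growth} follows.

Propositions \ref{pKV} and \ref{prest} now give all the assertions except the last upper bound. For large $\Gamma$, we apply the optimality of rest with $\tau=C_0\Gamma^{-2}\le\tau_1$. Since the effort is at most $\frac12$ and $J^\circ\ge d^2/(2\tau)$, every periodic motion satisfies $\av{|q(1,\cdot)-q^*|^2}\ge d^2-\tau$. For bounded $\Gamma$ it suffices to enlarge $C$.
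\end{proof}

\subsection{Starting from the extended tentacle}
If a periodic motion has $\mathcal J<J^\circ$, then initial data on its orbit give $\inf\mathcal J_T\le T\mathcal J+C'$. Nearly optimal motions cannot then keep their control and their tip close to those of an equilibrium for all but a time $o(T)$, so the steady turnpike property fails. Under a non degeneracy condition at the tip, the same is true starting from the straight tentacle at rest.

\begin{proposition}
Assume in addition that $\mu_{ss}(1)>0$. The periodic motions of Propositions \ref{pR} and \ref{pKV} can be chosen so that they are reached in finite time from $\theta=0$, $q_t=0$. Hence, whenever those propositions show that rest is not optimal, these initial data give
\[
\limsup_{T\to\infty}\frac1T\inf\mathcal J_T<J^\circ .
\]
\end{proposition}
\begin{proof}
Both motions have the form $\theta_0(s)+y(s,t)$, with $\kappa=0$ on $[s_2,1]$. Consider the two families $\lambda y$ and $\lambda\theta_0+y$, for $\lambda\in[0,1]$, and define their controls by \eqref{eq}. We claim that $\sup|u|<1$ over both families, provided that $\ell$, respectively $\delta$, was chosen small enough.

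On $[s_2,1]$ only the term $M$ is present, and
\begin{equation}\label{tip}
|M|\le C(1-s)^2\sup(|q_t|+|q_{tt}|),\qquad\bar\omega\ge c(1-s)^2 .
\end{equation}
So $u$ is $O(\ell^2)$, respectively $O(\delta)$, in that interval. On $[0,s_2]$, the first family has $|u|\le\frac12+o(1)$. For the second family, in the case of Proposition \ref{pR}, formula \eqref{uR} holds with $\lambda v_0$ in place of $v_0$, and $|u|\le\frac12+o(1)$ on $[s_1,s_2]$. In the case of Proposition \ref{pKV}, equation \eqref{scaled} shows that the control differs from the one for $\lambda=1$ by
\[
-(1-\lambda)\big(\theta_0'/\bar\omega+O(\delta)\big).
\]
This is nonpositive where $\theta_0'\ge\bar\omega/2$. Elsewhere $u\le\frac12+O(\delta)$, and $u\ge-O(\delta)$ throughout. The claim follows.

We now let $\lambda$ increase smoothly in time from $0$ to $1$, first in the first family and then in the second. By \eqref{eq} and \eqref{tip}, the change in the control tends to zero uniformly with $|\lambda_t|+|\lambda_{tt}|$. A sufficiently slow transition is therefore a motion, and it joins the straight tentacle at rest to the periodic orbit.
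\end{proof}

\end{document}
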